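# TIGHT APPROXIMATION BOUNDS FOR STRATEGY-COMPLETE STATE ABSTRACTION IN MARKOV GAMES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A state abstraction is strategy-complete for a pool of opponents if it supports a best response to each of them. The least worst-state loss $D_K$ of a $K$-cell abstraction has so far been approximated only under width assumptions. We determine what polynomial time achieves for arbitrary explicit discounted games and finite pools of stationary opponents. Let $A$ be the number of focal actions and $H$ the effective horizon. For $\varepsilon,\eta\in(0,1]$, we compute a *mixed* abstraction, a lottery over partitions redrawn at each step, with $(AH/\varepsilon)^{O(AK/\eta^2)}$ cells per partition and worst-state loss at most $(1+\eta)HD_K+\varepsilon$. We prove matching lower bounds on both the factor and the size. For large constant $A=K$, any factor below $H$ is NP-hard, even with almost as many cells as states. When $D_K=0$, loss $\varepsilon$ is NP-hard to reach with $(H/\varepsilon)^{AK/96}$ cells, provided that $K\ge6$ is a multiple of $A$ and $H/\varepsilon\ge A^{16}$. This second bound uses the recent 2-to-1 theorem with perfect completeness. Finally, if the output's loss is measured from a given initial distribution, we compute an ordinary partition with loss at most $HD_K+\varepsilon$. Its size is polynomial in $K$ for fixed action sets, $H$ and $\varepsilon$.

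## 1 INTRODUCTION

An agent that trains against a league of opponents needs one representation of the state from which it can answer all of them. Anonymous (2026) made this an optimization problem: partition the states into $K$ cells, attach one response head to each opponent, and minimize the largest best-response loss. They showed that such a partition can be exponentially smaller than one that reconstructs values.

Finding the partition is another matter. Their algorithm takes time exponential in the treewidth of a Bellman factorization, and that treewidth is at least $K$ (their Appendix E.8.1). They name this dependence as their main theoretical limitation. We ask what survives without it: *if a game has a good $K$-cell abstraction, how good an abstraction can be found efficiently?*

**What Graph Coloring Does and Does Not Rule Out.** Take a graph with one absorbing state per vertex and two focal actions. For each edge $(u,v)$, add an opponent against whom only action 0 is rewarded at $u$, only action 1 is rewarded at $v$, and both are rewarded elsewhere. This is the reduction in Proposition D.3 of Anonymous (2026), rescaled. A proper coloring has zero loss, and every other partition loses at least $H/2$. Coloring a 3-colorable graph with any constant number of colors is NP-hard (Fei et al., 2026; Guruswami & Sandeep, 2020). So for ordinary partitions under worst-state loss, no size bound depending only on $K,A,H,\varepsilon$ is achievable.

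This obstruction is fragile. If the agent redraws a random $M$-cell partition at each step, then an edge is merged with probability $1/M$ and the loss is $H/(2M)$, whatever the graph. The obstruction also disappears when loss is averaged over a uniform start state in a large graph. We show that either change makes the general problem approximable, and we locate the barriers that remain.

**Main Contributions.**

1. **An Algorithm for Every Game.** A semidefinite program yields a lower bound $L\le D_K$ and a mixed abstraction with worst-state loss at most $(1+\eta)HL+\varepsilon$. Each partition has $(AH/\varepsilon)^{O(AK/\eta^2)}$ cells (Theorem 4.1).
2. **The Factor $H$ Is Optimal.** For large constant $A=K$, it is NP-hard to tell whether some $K$-cell partition loses at most one reward, or every mixed abstraction with $|\mathcal S|^{1-\eta}$ cells loses all but an $\eta$ fraction of the return (Theorem 5.1).
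3. **The Exponent $AK$ Is Optimal.** If an exact $K$-cell abstraction exists, the size of mixed abstraction that polynomial time can guarantee at loss $\varepsilon$ is $(H/\varepsilon)^{\Theta(AK)}$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. This holds when $K\ge6$ is a multiple of $A$ and $\varepsilon\le\min\{1,HA^{-16}\}$, and it relies on the 2-to-1 theorem (Theorem 5.2, Corollary 5.3).
4. **Ordinary Partitions from an Initial Distribution.** From any given start distribution, loss $HD_K+\varepsilon$ is attained by a partition with $K^c$ cells. The exponent $c$ depends only on the action sets, $H$ and $\varepsilon$ (Theorem 6.1).

## 2 RELATED WORK

**Computing Small Abstractions.** The closest work is Anonymous (2026). Besides the treewidth algorithm, it proves that deciding $D_K=0$ is NP-complete. It also gives an $H$-approximation for two actions, in time exponential in the width of a conflict graph (its Equation 41). Theorem 5.1 shows that the same factor is the polynomial-time threshold for general action sets. Hardness and bicriteria algorithms are known for other objectives, including approximate model equivalence (Even-Dar & Mansour, 2003) and extensive-form abstraction (Kroer & Sandholm, 2014). Yang et al. (2026) study $K$-state reductions of a single MDP. Lusena et al. (2001) prove inapproximability of policies under a *fixed* observation map. In our lower bounds the algorithm chooses the map and may greatly exceed the budget.

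**Randomized Encoders.** Soft state aggregation is due to Singh et al. (1994). A partition with heads is a one-way protocol from the state to the opponent-specific head, and our algorithm borrows from that literature. It uses factorization norms (Linial & Shraibman, 2009), inner-product sketches (Kremer et al., 1999), random hyperplanes (Goemans & Williamson, 1995), and sparsification of shared randomness (Newman, 1991). We add a decoder with a multiplicative guarantee on Bellman deficits, and a proof that the resulting bounds are optimal.

**Hardness and Regularity Methods.** Theorem 5.1 combines Label Cover with a form of the leftover hash lemma (Impagliazzo et al., 1989). Theorem 5.2 follows the influence-decoding scheme of Dinur et al. (2009), with a new test distribution and the Gaussian bound of Mossel (2010). Theorem 6.1 adapts the search for good sets in stable regularity (Malliaris & Shelah, 2014) and uses coverability (Xie et al., 2023). Alon et al. (2026) prove related existence bounds for covers of partial concept classes.

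Table 1: Polynomial-time guarantees without width assumptions.

| Output | Loss measured from | Cells | Loss | Lower bounds |
|---|---|---|---|---|
| Partition | worst state | any $f(K,A,H,\varepsilon)$ | none | coloring (Section 1) |
| Mixed abstraction | worst state | $(AH/\varepsilon)^{O(AK/\eta^2)}$ | $(1+\eta)HD_K+\varepsilon$ | factor and size (Theorems 5.1, 5.2) |
| Partition | given $\mu$ | $K^c$ | $HD_K+\varepsilon$ | factor (Theorem 5.1) |

## 3 MIXED ABSTRACTIONS AND BEST-RESPONSE LOSS

The input is a finite discounted Markov game, given by rational tables, and a finite pool $\mathcal Q$ of stationary opponent profiles. The game has $N=|\mathcal S|$ states, joint action set $\mathcal A$, rewards in $[0,1]$, and horizon $H=(1-\gamma)^{-1}$. The focal player has actions $[A]$ with $A\ge2$. We take $2\le K\le N$.

Against $q\in\mathcal Q$, write $W^q$ for the optimal value and $V^{\pi,q}$ for the value of a stationary policy $\pi$. The Bellman deficit of an action is
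$$g_q(s,a)=W^q(s)-r^q(s,a)-\gamma\sum_{s'}P^q(s'\mid s,a)W^q(s')\in[0,H].$$
It is computable in polynomial time. Put $g_q^\pi(s)=\sum_a\pi(a\mid s)g_q(s,a)$. Subtracting Bellman equations gives
$$W^q-V^{\pi,q}=\sum_{t\ge0}\gamma^t(P^{\pi,q})^tg_q^\pi,\qquad\text{so}\qquad \|g_q^\pi\|_\infty\le\|W^q-V^{\pi,q}\|_\infty\le H\|g_q^\pi\|_\infty.\tag{1}$$

**Definition 3.1 (Mixed Abstraction).** *An $M$-cell mixed abstraction consists of partitions $\phi_1,\dots,\phi_R:\mathcal S\to[M]$, probabilities $\lambda_1,\dots,\lambda_R$, and heads $\sigma_{q,r}:[M]\to\Delta([A])$. The agent draws $r\sim\lambda$ afresh at each step, so against $q$ it plays*
$$\pi_q(a\mid s)=\sum_r\lambda_r\,\sigma_{q,r}(a\mid\phi_r(s)).$$

An ordinary partition is the case $R=1$. A soft aggregation with $M$ labels is an $M$-cell mixed abstraction. Conversely, a mixed abstraction is a soft aggregation with $RM$ labels.

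**Definition 3.2 (Losses).** *For an abstraction with its heads, and a distribution $\mu$ on $\mathcal S$, set*
$$\mathrm{Loss}_\infty=\max_{q\in\mathcal Q}\|W^q-V^{\pi_q,q}\|_\infty,\qquad \mathrm{Loss}_\mu=\max_{q\in\mathcal Q}\mu^\top(W^q-V^{\pi_q,q}).$$
*Let $D_K$ be the least $\mathrm{Loss}_\infty$ of an ordinary $K$-cell partition, and $\overline D_K\le D_K$ the infimum over $K$-cell mixed abstractions.*

The quantity $D_K$ is exactly that of Anonymous (2026). The *coverability* of $\mu$ is $C_\mu=\sum_s\max_{q,\pi}d_\mu^{\pi,q}(s)$, where $d_\mu^{\pi,q}$ is the normalized discounted occupancy measure. We call a gap problem NP-hard if a polynomial-time algorithm for it would imply $\mathrm P=\mathrm{NP}$.

## 4 APPROXIMATION WITHOUT TREEWIDTH

We replace the cell of state $s$ by a unit vector $u_s$, and the head for $q$ by vectors $v_{q,1},\dots,v_{q,A}$:
$$\begin{aligned}\text{minimize }t\quad\text{subject to}\quad&\|u_s\|=1,\qquad\sum_a\|v_{q,a}\|^2\le K,\\&p_q(a\mid s):=\langle u_s,v_{q,a}\rangle\ge0,\qquad\sum_ap_q(a\mid s)=1,\\&\sum_ap_q(a\mid s)\,g_q(s,a)\le t\qquad\text{for all }s,q.\end{aligned}\tag{2}$$
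This is a semidefinite program in the Gram matrix of the vectors.

**Algorithm 1** Abstraction by Semidefinite Relaxation and Sign Sketches

1. **Parameters:** Set $\xi=\varepsilon/(4H)$, $\delta=\varepsilon/(4H^2)$, $m=\lceil16\pi AK\eta^{-2}\ln(2A/\delta)\rceil$ and $R=\lceil3\delta^{-1}\ln(2N|\mathcal Q|)\rceil$.
2. **Relaxation:** Find a feasible solution of (2) whose value $t$ is within $\xi$ of optimal. Set $L=[t-\xi]_+$.
3. **Partitions:** For each $r\in[R]$, draw independent standard Gaussian vectors $\omega_{r,1},\dots,\omega_{r,m}$. Set $\phi_r(s)=(\operatorname{sign}\langle\omega_{r,j},u_s\rangle)_{j\le m}$ and $\lambda_r=1/R$.
4. **Heads:** For each nonempty cell $c\in\{\pm1\}^m$ of $\phi_r$, compute
$$\hat p_a=\frac{\sqrt{\pi/2}}{m}\sum_jc_j\langle\omega_{r,j},v_{q,a}\rangle,\qquad\tau_a=\|v_{q,a}\|\sqrt{\frac{\pi\ln(2A/\delta)}{m}}.$$
Let $\sigma_{q,r}(a\mid c)$ be proportional to $[\hat p_a-\tau_a]_+$, or uniform if all these weights vanish.
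5. **Check:** Return the abstraction and $L$ if $\|g_q^{\pi_q}\|_\infty\le(1+\eta)t+2\delta H$ for every $q$. Otherwise repeat from step 3.

**Theorem 4.1 (Approximation for Arbitrary Games).** *Let $\varepsilon,\eta\in(0,1]$. Algorithm 1 runs in expected time polynomial in the input size, $H$, $1/\varepsilon$ and $1/\eta$. It returns a number $L\le\overline D_K\le D_K$ and a mixed abstraction with*
$$\mathrm{Loss}_\infty\le(1+\eta)HL+\varepsilon.$$
*The abstraction uses $R=O(H^2\varepsilon^{-1}\log(2N|\mathcal Q|))$ partitions, each with at most $(AH/\varepsilon)^{O(AK/\eta^2)}$ cells.*

*Proof Overview.* Every $K$-cell abstraction is feasible for (2). A sign sketch estimates all the probabilities $p_q(a\mid s)$ with small total error. Subtracting the error bound before normalizing ensures that, with high probability, no action receives more than $1+\eta$ times its probability in the relaxation. The deficit then grows by at most that factor, and the accuracy $\varepsilon$ enters the sketch length only logarithmically. Appendix A gives the proof.

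## 5 MATCHING LOWER BOUNDS

Theorem 4.1 pays a factor $H$ in loss and an exponential in size. Neither cost can be traded for the other. The first lower bound allows almost any size, and the second holds when $D_K=0$, where the factor is irrelevant.

### 5.1 The Loss Factor

**Theorem 5.1 (The Threshold Is $H$).** *For every $\eta\in(0,1)$ there are constants $A$ and $C_0$ with the following property, for every fixed rational $\gamma\in(0,1)$. Given a two-player constant-sum game with $A$ focal actions, a pool $\mathcal Q$, and a distribution $\mu$ with $C_\mu\le C_0$, it is NP-hard to distinguish these cases:*

- *(i) $D_A\le1$.*
- *(ii) Every mixed abstraction with at most $N^{1-\eta}$ cells has $\mathrm{Loss}_\mu\ge(1-\eta)H$.*

*The opponent has polynomially many actions in these games.*

In particular, if $\alpha+\varepsilon<H$, it is NP-hard to achieve loss $\alpha D_K+\varepsilon$ with a number of cells bounded in terms of $K,A,H,\varepsilon$ and $C_\mu$.

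*Proof Sketch.* Play follows a random walk on a Label Cover graph, and actions are labels. The rewarded actions at a state are given by a hash that depends on the opponent, and no small abstraction can predict it. However, the transition ensures that every label compatible with the previous action is rewarded. A satisfying labeling therefore collects every reward after the first. Without one, almost every reward is missed. See Appendix B.

### 5.2 The Number of Cells

Let $\Phi$ be the standard normal distribution function, and put $t_A=\Phi^{-1}(1-1/A)$.

**Theorem 5.2 (Size–Loss Trade-off).** *Fix $A\ge2$, a multiple $K\ge6$ of $A$, an integer $M\ge2$, a rational $\gamma\in(0,1)$, and $\zeta>0$. Put*
$$\rho^2=\frac{2}{(A-1)(K-2)},\qquad e(A,K,M)=\Phi\!\left(-\frac{t_A+\rho\sqrt{2\ln M}}{\sqrt{1-\rho^2}}\right).$$
*By the 2-to-1 theorem (Fact C.1), it is NP-hard to distinguish these cases:*

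- *(i) $D_K=0$.*
- *(ii) Every $M$-cell mixed abstraction has $\mathrm{Loss}_\infty\ge H\,(e(A,K,M)-\zeta)$.*

*This holds for two-player constant-sum games with absorbing states, $A$ focal actions and $2^A$ opponent actions.*

For two actions, $e=\Phi\big(-2\sqrt{\ln M/(K-4)}\big)$. So $2^{o(K)}$ cells give essentially no improvement on the loss $H/2$ of uniform play, although $K$ cells suffice for perfect play.

**Corollary 5.3 (Optimality of the Exponent).** *Fix $A,K,\gamma$ as in Theorem 5.2, and $\varepsilon>0$ with $H/\varepsilon\ge A^{16}$. Under the promise $D_K=0$, it is NP-hard to find a mixed abstraction with at most $(H/\varepsilon)^{AK/96}$ cells and $\mathrm{Loss}_\infty\le\varepsilon$. If also $\varepsilon\le1$, Algorithm 1 finds one with $(H/\varepsilon)^{O(AK)}$ cells and that loss.*

*Proof Sketch.* A state lists one candidate cell for each label of a vertex in a 2-to-1 game. An opponent lists one candidate head for each label of another vertex. The opponent forbids any action that no compatible cell–head pair would choose, so a satisfying labeling yields an exact abstraction. Avoiding one action excludes only a $1/A$ fraction of the $K$ cells. The squared correlation between state and opponent is therefore only $O(1/(AK))$. An abstraction that does not encode a labeling obeys the Gaussian bound at this correlation. See Appendix C.

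## 6 ORDINARY PARTITIONS FROM AN INITIAL DISTRIBUTION

The exponential size comes from protecting every start state. With a given start distribution, an ordinary partition suffices, and its number of bits is within a factor of $\log K$ that is independent of $N$ and $|\mathcal Q|$.

**Theorem 6.1 (Polynomial-Size Partitions).** *Let $\mu$ be a rational distribution on $\mathcal S$ and $\varepsilon\in(0,1]$. Put*
$$T=\lceil H\ln(4H^2/\varepsilon)\rceil,\qquad\Lambda=\min\{\ln C_\mu,\;T\ln|\mathcal A|\}.$$
*A deterministic algorithm, running in time polynomial in the input size, $H$ and $1/\varepsilon$, returns an ordinary partition with heads such that $\mathrm{Loss}_\mu\le HD_K+\varepsilon$. The partition has at most*
$$K^{O(A\Lambda+A^2\ln(2H/\varepsilon))}$$
*cells.*

The factor $H$ is again optimal, because Theorem 5.1 concerns $\mathrm{Loss}_\mu$ with constant coverability.

*Proof Overview.* Suppose that some opponent has no action distribution suited to almost all of a set of states. Helly's theorem then gives at most $A$ sizable subsets that no optimal cell meets simultaneously. One of them meets a smaller share of the optimal cells. After $A\ln K$ such steps we reach a set that can serve as a cell. See Appendix D.

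## 7 DISCUSSION AND LIMITATIONS

The upper bounds concern the response objective $D_K$. They do not compute the equilibrium in the joint objective $J_K$ of Anonymous (2026). The lower bounds do apply to $J_K$. In both constructions the opponent has an action that pays the focal player zero everywhere, which gives a one-cell equilibrium and hence $J_K=D_K$.

The size bounds are worst-case statements. Algorithm 1 is guaranteed to compress only when $R\cdot2^m$ is small compared with $N$. The lower bounds allow any number of partitions, so they say nothing about the factor $R$. We do not determine the best loss factor for each small $A$, the best size when $K<A$, or the best exponent in Theorem 6.1. Theorem 5.2 and the hardness part of Corollary 5.3 rest on a 2026 preprint (OpenAI, 2026). Theorems 4.1, 5.1 and 6.1 do not.

## 8 CONCLUSION

Strategy-complete abstraction can be approximated in every finite discounted game, once the encoder may randomize or the start distribution is given. The polynomial-time threshold for the loss is the horizon $H$. Under worst-state loss, in the range of Corollary 5.3, an exact $K$-cell abstraction can be replaced efficiently by a mixed one with $(H/\varepsilon)^{\Theta(AK)}$ cells, and in general by nothing smaller. Preserving decisions can save an exponential in size, and finding the abstraction efficiently can cost one.

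## REFERENCES

N. Alon, S. Hanneke, S. Moran, and T. Waknine. Uniform convergence at optimal rate and scale. arXiv:2610.24336, 2026.

Anonymous. Strategy completeness as a state-abstraction objective for multi-agent Markov games. Submission to ICLR 2027, 2026.

S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. *Journal of the ACM*, 1998.

I. Dinur, E. Mossel, and O. Regev. Conditional hardness for approximate coloring. *SIAM Journal on Computing*, 2009.

E. Even-Dar and Y. Mansour. Approximate equivalence of Markov decision processes. *COLT*, 2003.

Fei, Minzer, and Wang. Manuscript on 4-to-1 games with perfect completeness, Corollary 1.7, 2026. As cited in OpenAI (2026).

M. Goemans and D. Williamson. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. *Journal of the ACM*, 1995.

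V. Guruswami and S. Sandeep. $d$-to-1 hardness of coloring 3-colorable graphs with $O(1)$ colors. *ICALP*, 2020.

R. Impagliazzo, L. Levin, and M. Luby. Pseudo-random generation from one-way functions. *STOC*, 1989.

I. Kremer, N. Nisan, and D. Ron. On randomized one-round communication complexity. *Computational Complexity*, 1999.

C. Kroer and T. Sandholm. Extensive-form game abstraction with bounds. *EC*, 2014.

N. Linial and A. Shraibman. Lower bounds in communication complexity based on factorization norms. *Random Structures & Algorithms*, 2009.

C. Lusena, J. Goldsmith, and M. Mundhenk. Nonapproximability results for partially observable Markov decision processes. *JAIR*, 2001.

M. Malliaris and S. Shelah. Regularity lemmas for stable graphs. *Transactions of the AMS*, 2014.

E. Mossel. Gaussian bounds for noise correlation of functions. *Geometric and Functional Analysis*, 2010. arXiv:math/0703683.

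I. Newman. Private vs. common random bits in communication complexity. *Information Processing Letters*, 1991.

OpenAI. Perfect completeness for 2-to-1 games. Preprint, github.com/openai/math, 2026.

R. Raz. A parallel repetition theorem. *SIAM Journal on Computing*, 1998.

S. Singh, T. Jaakkola, and M. Jordan. Reinforcement learning with soft state aggregation. *NIPS*, 1994.

T. Xie, D. Foster, Y. Bai, N. Jiang, and S. Kakade. The role of coverage in online reinforcement learning. *ICLR*, 2023.

X. Yang, F. Cho, and I. Chades. Windowed A-K-MDP. arXiv:2609.13676, 2026.

## A PROOF OF THEOREM 4.1

As is usual for semidefinite rounding, we treat Gaussian sampling and Cholesky factorization as exact.

**Step 1: The relaxation is valid.** Given a $K$-cell mixed abstraction, define vectors in $\mathbb R^{R\times K}$ by
$$u_s(r,k)=\sqrt{\lambda_r}\,\mathbf 1\{\phi_r(s)=k\},\qquad v_{q,a}(r,k)=\sqrt{\lambda_r}\,\sigma_{q,r}(a\mid k).$$
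Then $\|u_s\|=1$ and $\langle u_s,v_{q,a}\rangle=\pi_q(a\mid s)$. Also
$$\sum_a\|v_{q,a}\|^2=\sum_{r,k}\lambda_r\|\sigma_{q,r}(\cdot\mid k)\|_2^2\le K.$$
By (1), these vectors are feasible with $t=\mathrm{Loss}_\infty$. Hence the optimum of (2) is at most $\overline D_K$, and so is $L$.

Adding $t\le H+2$ makes the feasible region bounded. For orthonormal vectors $e_0,e_s,e_{q,a}$, the choice $u_s=(e_0+e_s)/\sqrt2$, $v_{q,a}=(\sqrt2e_0+e_{q,a})/A$, $t=H+1$ is strictly feasible. Step 2 of the algorithm therefore takes polynomial time.

**Step 2: One sketch.** Fix $s,q,r$, and evaluate $\hat p_a$ at $c=\phi_r(s)$. Write $p_a=p_q(a\mid s)$ and $v_{q,a}=p_au_s+v^\perp$, with $v^\perp$ orthogonal to $u_s$. By symmetry of the Gaussian, $\hat p_a$ has the law of
$$\frac{\sqrt{\pi/2}}m\sum_{j=1}^m\big(p_a|G_j|+\|v^\perp\|G_j'\big),$$
where all $G_j,G_j'$ are independent standard normals. This has mean $p_a$. As a function of $(G,G')$, its Lipschitz constant is at most $\|v_{q,a}\|\sqrt{\pi/(2m)}$. Gaussian concentration gives
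$$\Pr[|\hat p_a-p_a|>\tau_a]\le2\exp(-\ln(2A/\delta))=\delta/A.$$
(If $v_{q,a}=0$, then $\hat p_a=p_a=0$.) Call $r$ *accurate* for $(s,q)$ if $|\hat p_a-p_a|\le\tau_a$ for all $a$. This has probability at least $1-\delta$.

**Step 3: One head.** By Cauchy–Schwarz, $\sum_a\|v_{q,a}\|\le\sqrt{AK}$, so $\sum_a\tau_a\le\eta/4$. If $r$ is accurate, then
$$p_a-2\tau_a\le[\hat p_a-\tau_a]_+\le p_a.$$
The weights sum to at least $1-\eta/2$. Hence $\sigma_{q,r}(a\mid\phi_r(s))\le(1+\eta)p_a$ for all $a$. Since deficits are nonnegative, this head has deficit at most $(1+\eta)t$ at $s$. Any head has deficit at most $H$.

**Step 4: The lottery.** By the Chernoff bound, more than $2\delta R$ indices are inaccurate for a given $(s,q)$ with probability at most $e^{-\delta R/3}\le1/(2N|\mathcal Q|)$. So the check in step 5 succeeds with probability at least $1/2$. When it does, (1) and $t\le L+\xi$ give
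$$\mathrm{Loss}_\infty\le(1+\eta)H(L+\xi)+2\delta H^2\le(1+\eta)HL+\varepsilon.$$
Each partition has at most $2^m$ cells, and $\ln(2A/\delta)\le5\ln(AH/\varepsilon)$. At most $N$ cells are nonempty and $K\le N$, so each attempt takes polynomial time. ∎

## B PROOF OF THEOREM 5.1

**Fact B.1 (Label Cover; Arora et al., 1998; Raz, 1998).** *For every $\delta>0$ there is $A$ such that the following is NP-hard. Given a bipartite multigraph with a relation on $[A]\times[A]$ for each edge, distinguish the case in which some labeling satisfies all edges from the case in which every labeling satisfies at most a $\delta$ fraction.*

**Game Construction.** Take $\delta=\eta/8$ and a prime $p\ge8/\eta$. By adding labels that satisfy no edge, assume $(1-1/p)^A\le\eta/8$. Let $Z$ be the vertex set, with isolated vertices removed.

Let $\mathbb F$ be the field of order $p^A$. Identify it additively with $\mathbb F_p^A$, so that $y\in\mathbb F$ has coordinates $y_1,\dots,y_A$. Choose the least $n$ such that $F=|\mathbb F|^n$ satisfies
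$$F\ge|Z|^{2/\eta},\qquad F^{\eta/2}\ge2(8|\mathbb F|/\eta)^2.\tag{3}$$

The states are pairs $(w,X)\in Z\times\mathbb F^n$. The opponent's actions are the nonzero vectors $q\in\mathbb F^n$, together with an action $\perp$. The pool consists of the constant policies $q\ne\perp$. At $(w,X)$, under actions $(a,q)$, put $y=\langle q,X\rangle\in\mathbb F$.

- **Reward.** The focal reward is 1 if $y_a=0$ or if $y$ has no zero coordinate. Otherwise it is 0.
- **Transition.** Choose a uniform edge $e$ at $w$, and let $w'$ be its other end. Let $B_e(a)$ be the set of labels of $w'$ compatible with label $a$ at $w$. Move to $(w',X')$, with $X'$ uniform subject to $\langle q,X'\rangle_b=0$ for all $b\in B_e(a)$.

Under $\perp$, the focal reward is 0 and $X'$ is uniform. The opponent always receives one minus the focal reward. The game has polynomial size. Every state has a rewarded action against each $q\in\mathcal Q$, so $W^q\equiv H$.

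Under $\mu$, the vertex $w$ has probability proportional to its degree and $X$ is uniform. Whatever the actions, $(w_t)$ is the stationary random walk on the graph. Each $X_t$ is uniform conditioned on an event of probability at least $1/|\mathbb F|$. Hence $d_\mu^{\pi,q}\le|\mathbb F|\mu$, and we may take $C_0=|\mathbb F|$.

**Completeness.** Let $\ell$ satisfy every edge. Put $\phi(w,X)=\ell(w)$, and let every head play action $k$ on cell $k$. Since $\ell(w')\in B_e(\ell(w))$, every reward after the first equals 1. Thus $D_A\le1$.

**Soundness.** Suppose every labeling satisfies at most a $\delta$ fraction of the edges. Fix a mixed abstraction with $M\le N^{1-\eta}$ cells. By (3), $M\le(|Z|F)^{1-\eta}\le F^{1-\eta/2}$. For uniform $X$, define
$$\nu_{q,w}(\cdot\mid y)=\mathbb E[\pi_q(\cdot\mid w,X)\mid\langle q,X\rangle=y],\qquad\bar\nu_{q,w}=\mathbb E[\pi_q(\cdot\mid w,X)],$$
and let $\Delta_{q,w}=\max_y\|\nu_{q,w}(\cdot\mid y)-\bar\nu_{q,w}\|_1$.

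*Step 1: The abstraction cannot predict the hash.* Fix a nontrivial additive character $\chi$ of $\mathbb F$. For $f:\mathbb F^n\to\{0,1\}$, write $\hat f(z)=\mathbb E f(X)\overline{\chi(\langle z,X\rangle)}$. Then
$$\mathbb E[f\mid\langle q,X\rangle=y]-\mathbb Ef=\sum_{c\in\mathbb F\setminus\{0\}}\hat f(cq)\chi(cy).$$
For $c\ne0$ and uniform $q\ne0$, the vector $cq$ is uniform and nonzero. Parseval's identity gives $\mathbb E_q|\hat f(cq)|\le\sqrt{\mathbb Ef/(F-1)}$.

Apply this to $f_{r,k}(X)=\mathbf 1\{\phi_r(w,X)=k\}$. These functions do not depend on $q$, and $\sum_k\sqrt{\mathbb Ef_{r,k}}\le\sqrt M$. Since the heads are probability vectors,
$$\mathbb E_q\Delta_{q,w}\le\sum_r\lambda_r\sum_k\sum_{c\ne0}\mathbb E_q|\hat f_{r,k}(cq)|\le|\mathbb F|\sqrt{\frac M{F-1}}\le\frac\eta8.$$
Fix an opponent $q$ with $\mathbb E_{w\sim\mu}\Delta_{q,w}\le\eta/8$.

*Step 2: Play reduces to a random labeling.* Put $y_t=\langle q,X_t\rangle$. Given $(w_t,y_t)$ and the earlier trajectory, $X_t$ is uniform on its hyperplane. So $a_t$ has conditional law $\nu_{q,w_t}(\cdot\mid y_t)$.

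Fix $t\ge1$. Replace the law of $a_t$ by $\bar\nu_{q,w_t}$, and then that of $a_{t-1}$ by $\bar\nu_{q,w_{t-1}}$. Both vertices have the stationary law, so the expected reward at time $t$ changes by at most $2\eta/8$. In the modified process, the traversed edge $e$ is uniform, and its ends receive independent labels from distributions that depend only on the vertex. A reward requires one of three events:

- $a_t\in B_e(a_{t-1})$. This has probability at most $\delta$.
- $a_t\notin B_e(a_{t-1})$ and $(y_t)_{a_t}=0$. That coordinate is unconstrained, so this has probability at most $1/p$.
- $y_t$ has no zero coordinate. This has probability at most $(1-1/p)^A$.

The expected reward at time $t$ is therefore at most $5\eta/8$. The same argument applies at $t=0$, without the first event. Hence $\mu^\top V^{\pi_q,q}\le\eta H$, and $\mathrm{Loss}_\mu\ge(1-\eta)H$. ∎

## C PROOF OF THEOREM 5.2 AND COROLLARY 5.3

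### C.1 External Results

**Fact C.1 (2-to-1 Theorem; OpenAI, 2026).** *For every rational $\delta\in(0,1)$ there is $n$ such that the following is NP-hard. The input is a bipartite multigraph with an exactly 2-to-1 map $\pi_e:[2n]\to[n]$ on each edge $e=(u,v)$. Distinguish the case in which some labeling $\ell$ has $\pi_e(\ell(u))=\ell(v)$ on all edges from the case in which every labeling satisfies at most a $\delta$ fraction.*

Write $\mathrm{Inf}_j(f)$ for the expected variance of $f$ in coordinate $j$. For standard normals $G,G'$ with correlation $\rho$, put
$$\Gamma_\rho(\beta,b)=\Pr[G\ge\Phi^{-1}(1-\beta),\ G'\le\Phi^{-1}(b)].$$

**Fact C.2 (Mossel, 2010, Theorem 1.14 and Proposition 1.15).** *Let $P$ be a distribution on a finite set $\Omega_1\times\Omega_2$ with maximal correlation at most $\rho<1$. For every $\theta>0$ there is $\tau>0$, independent of $n$, with the following property. If $f:\Omega_1^n\to[0,1]$ and $h:\Omega_2^n\to[0,1]$ satisfy $\min\{\mathrm{Inf}_j(f),\mathrm{Inf}_j(h)\}\le\tau$ for all $j$, then*
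$$\mathbb E_{P^{\otimes n}}[fh]\ge\Gamma_\rho(\mathbb Ef,\mathbb Eh)-\theta.$$

We also use two standard properties of Efron–Stein components under $P^{\otimes n}$ (Mossel, 2010, Section 2):
$$\mathbb E[f^Sh^{S'}]=0\quad(S\ne S'),\qquad|\mathbb E[f^Sh^S]|\le\rho^{|S|}\|f^S\|_2\|h^S\|_2.\tag{4}$$

### C.2 The Test Distribution

Let $\Omega$ be the set of maps $x:[K]\to[A]$ taking each value exactly $K/A$ times. For $a\in[A]$, define $P_a$ on $[K]^2\times\Omega$ as follows. Draw $z_1,z_2$ independently and uniformly. Then draw $x$ uniformly subject to $x(z_1)\ne a$ and $x(z_2)\ne a$.

**Lemma C.3 (Weak Correlation).** *Both marginals of $P_a$ are uniform. Its maximal correlation is at most the number $\rho$ of Theorem 5.2, and $\rho^2\le1/2$.*

*Proof.* The law is invariant under permutations of $[K]$, which act transitively on $\Omega$. So $x$ is uniform.

Put $Y=\{c:x(c)\ne a\}$, a set of size $k=K(1-1/A)$. Given $Y$, the map $x$ is independent of $(z_1,z_2)$. The squared maximal correlation is thus the largest nontrivial eigenvalue of the chain $Y\to(z_1,z_2)\to Y'$. The event $z_1=z_2$ is independent of $Y$, so this chain is a mixture of two walks, with $l=1$ and $l=2$. Each picks a uniform $l$-subset $I\subseteq Y$ and then a uniform $k$-set $Y'\supseteq I$.

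Suppose $\tilde Y$ is obtained from $Y$ by exchanging $i\in Y$ for $j\notin Y$. Couple the two walks as follows. If $i\notin I$, use the same $Y'$ in both. Otherwise apply the transposition $(i\,j)$ to $I$ and to $Y'$. The results differ only if $i\in I$ and $j\notin Y'$, and then they differ by one exchange. This has probability
$$\frac lk\cdot\frac{K-k}{K-l}=\frac l{(A-1)(K-l)}\le\rho^2.$$
So the chain shrinks Lipschitz constants on the connected exchange graph by the factor $\rho^2$. This bounds the eigenvalue of every nonconstant eigenfunction. Finally, $K\ge6$ gives $\rho^2\le1/2$. □

**Lemma C.4 (Gaussian Estimate).** *Let $\beta\in\Delta([M])$, and let $b_k\in\Delta([A])$ for each $k\in[M]$. Then*
$$\frac1A\sum_{k,a}\Gamma_\rho(\beta_k,b_{k,a})\ge e(A,K,M).$$

*Proof.* The derivative of $\Gamma_\rho$ in $\beta$ is $\Pr[G'\le\Phi^{-1}(b)\mid G=\Phi^{-1}(1-\beta)]$, which increases with $\beta$. So $\Gamma_\rho$ is convex in $\beta$, and by symmetry it is convex in $b$. Apply Jensen's inequality in $b$ and then in $\beta$. The sum is at least
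$$M\,\Gamma_\rho(1/M,1/A)=\mathbb E\left[\Phi\!\left(-\frac{t_A+\rho G}{\sqrt{1-\rho^2}}\right)\;\middle|\;E\right],\qquad E=\{G\ge\Phi^{-1}(1-1/M)\}.$$
On $E$ we have $G\ge0$, and $y\mapsto\Phi(-y)$ is convex and decreasing for $y\ge0$. It remains to show $\mathbb E[G\mid E]\le\sqrt{2\ln M}$. This follows from $\exp(s\,\mathbb E[G\mid E])\le Me^{s^2/2}$ at $s=\sqrt{2\ln M}$. □

### C.3 The Reduction

Assume $\zeta<1$ and put $\theta=\zeta/(10M)$. Take $\tau$ from Fact C.2 for this $\theta$, valid for every $P_a$. Apply Fact C.1 with a rational $\delta\le\zeta\theta^2\tau^2/(4AM^2)$.

**Game Construction.** The states are pairs $(u,z)$, with $u$ a left vertex and $z\in[K]^{2n}$. Every state is absorbing. The opponent names a forbidden set $B\subseteq[A]$. The focal reward is $\mathbf 1\{a\notin B\}$, and the opponent receives its complement.

The pool contains one opponent for each pair $(v,x)$, with $v$ a right vertex and $x\in\Omega^n$. At state $(u,z)$, this opponent forbids $a$ exactly when some edge $e=(u,v)$ satisfies
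$$x_{\pi_e(i)}(z_i)\ne a\qquad\text{for all }i\in[2n].\tag{5}$$
The construction has polynomial size, since $A,K,n$ are constants.

**Completeness.** Let $\ell$ satisfy every edge. Put $\phi(u,z)=z_{\ell(u)}$. Let the head for $(v,x)$ play $x_{\ell(v)}(c)$ on cell $c$. For every edge $e=(u,v)$, the action played violates (5) at $i=\ell(u)$. It is therefore never forbidden, and $D_K=0$.

In particular, if some opponent in the pool forbids every action at some state, then the 2-to-1 game is unsatisfiable and the reduction rejects immediately. Otherwise $W^q\equiv H$. The loss at $(s,q)$ is then $H$ times the probability of playing a forbidden action.

**Soundness.** Suppose every labeling satisfies at most a $\delta$ fraction of the edges. Draw a uniform edge $e=(u,v)$ and a uniform action $a$. Independently for each $j\in[n]$, draw $\big((z_i)_{i\in\pi_e^{-1}(j)},x_j\big)$ from $P_a$. By (5), opponent $(v,x)$ forbids $a$ at $(u,z)$.

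We show that every ordinary $M$-cell partition, with any heads, plays $a$ with probability at least $e(A,K,M)-\zeta$ in this experiment. By averaging, the same then holds for every mixed abstraction. Some fixed state and opponent therefore witness case (ii).

Define $f_{u,k}(z)=\mathbf 1\{\phi(u,z)=k\}$ and $h_{v,k,a}(x)=\sigma_{(v,x)}(a\mid k)$. Given $e$, the probability of playing $a$ is
$$\frac1A\sum_{k,a}\mathbb E_{P_a^{\otimes n}}[f_{u,k}\,h_{v,k,a}],\tag{6}$$
where the coordinates of $z$ are grouped into pairs by $\pi_e$.

*Step 1: Smoothing.* Let $\tilde f$ and $\tilde h$ be obtained by resampling each coordinate independently with probability $\theta$ and taking expectations. For $f$ this is done on the $2n$ original coordinates, so it does not depend on $e$. Means and the range $[0,1]$ are preserved. Each smoothed function has total influence at most $\max_dd(1-\theta)^{2d}\le1/\theta$.

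A component of $f$ supported on a set $S$ of pairs involves at most $2|S|$ original coordinates. Hence
$$\|(f-\tilde f)^S\|_2\le2\theta|S|\,\|f^S\|_2,\qquad\|(h-\tilde h)^S\|_2\le\theta|S|\,\|h^S\|_2.$$
By (4), Cauchy–Schwarz and $\rho^2\le1/2$,
$$|\mathbb E[fh]-\mathbb E[\tilde f\tilde h]|\le3\theta\max_{d\in\mathbb N}d\rho^d\le4\theta.$$

*Step 2: Few edges have matching influential labels.* Define
$$I_u=\{i:\mathrm{Inf}_i(\tilde f_{u,k})>\tau/2\text{ for some }k\},\qquad I_v=\{j:\mathrm{Inf}_j(\tilde h_{v,k,a})>\tau\text{ for some }k,a\}.$$
Then $|I_u|\le2M/(\theta\tau)$ and $|I_v|\le AM/(\theta\tau)$. Label each vertex by a uniform element of its list, or arbitrarily if the list is empty. An edge with $\pi_e(I_u)\cap I_v\ne\emptyset$ is then satisfied with probability at least $\theta^2\tau^2/(2AM^2)$. By the choice of $\delta$, at most a $\zeta/2$ fraction of the edges have this property.

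*Step 3: The remaining edges.* Suppose $\pi_e(I_u)\cap I_v=\emptyset$. The influence of a pair is at most the sum of the influences of its two coordinates. So every pair $\tilde f_{u,k},\tilde h_{v,k,a}$ satisfies the hypothesis of Fact C.2. With Lemma C.3 and Step 1, this gives
$$\mathbb E_{P_a^{\otimes n}}[f_{u,k}h_{v,k,a}]\ge\Gamma_\rho(\mathbb Ef_{u,k},\mathbb Eh_{v,k,a})-5\theta.$$
The means on the right are taken under uniform measures, whatever $a$ is. They satisfy $\sum_k\mathbb Ef_{u,k}=1$ and $\sum_a\mathbb Eh_{v,k,a}=1$. By Lemma C.4, the quantity (6) is at least $e(A,K,M)-5M\theta=e(A,K,M)-\zeta/2$. Averaging over edges gives at least $e(A,K,M)-\zeta$. ∎

### C.4 Proof of Corollary 5.3

For $y\ge0$, the inequality $(y+s)^2\le2y^2+2s^2$ gives
$$\Phi(-y)=\frac1{\sqrt{2\pi}}\int_0^\infty e^{-(y+s)^2/2}\,ds\ge\frac{e^{-y^2}}{2\sqrt2}.$$
Take $y$ with $e(A,K,M)=\Phi(-y)$. Since $\rho^2\le1/2$, we have $y^2\le4t_A^2+8\rho^2\ln M$. The bound $\Phi(-t)\le\frac12e^{-t^2/2}$ gives $t_A^2\le2\ln(A/2)$. Also $8\rho^2\le48/(AK)$. Therefore
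$$e(A,K,M)>\tfrac13(2/A)^8M^{-48/(AK)}.$$

Let $M=\lfloor(H/\varepsilon)^{AK/96}\rfloor$, which is at least 2. Each of the factors $\frac13(2/A)^8$ and $M^{-48/(AK)}$ is at least $\sqrt{\varepsilon/H}$. So $e(A,K,M)>\varepsilon/H$. Apply Theorem 5.2 with $\zeta<e(A,K,M)-\varepsilon/H$. The loss of a returned abstraction can be evaluated exactly, so an algorithm for the search problem would distinguish the two cases.

The upper bound is Theorem 4.1 with $\eta=1$, since $A\le H/\varepsilon$. ∎

## D PROOF OF THEOREM 6.1

**Step 1: State weights.** Define
$$w(s)=\max_{q,\pi}\,(1-\gamma)\sum_{t<T}\gamma^t\Pr{}_\mu^{\pi,q}[s_t=s],\qquad C=\sum_sw(s),$$
where $\pi$ may depend on time. Finite-horizon dynamic programming computes $w$.

Stationary policies maximize discounted occupancy, so $C\le C_\mu$. A trajectory of $t$ steps is at most $|\mathcal A|^t$ times likelier under any policies than under uniform play, so $C\le|\mathcal A|^T$. Hence $\ln C\le\Lambda$. Also $\gamma^T\le\varepsilon/(4H^2)$, which gives $C\ge3/4$.

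**Step 2: Coherent sets.** Put $\xi=\varepsilon/(4H)$ and $\delta=\varepsilon/(8H^2C)$. The *$q$-type* of $s$ is the vector $g_q(s,\cdot)$ rounded down to multiples of $\xi$. There are at most $J=(H/\xi+1)^A$ types. Put $\theta=\delta/J$, and fix a threshold $b\ge0$.

Let $Y\subseteq\mathcal S$ have $w(Y)>0$. A $q$-type is *heavy* in $Y$ if its states in $Y$ have weight at least $\theta w(Y)$. Call $Y$ *coherent* if, for each $q$, some $x\in\Delta([A])$ satisfies $\langle x,y\rangle\le b$ for every heavy $q$-type $y$. Linear programming tests this.

If $Y$ is not coherent, choose an offending $q$. Delete heavy types one at a time, as long as the system stays infeasible. By Helly's theorem in dimension $A-1$, the minimal infeasible system has at most $A$ types. Their classes in $Y$ are the *children* of $Y$. The children are disjoint, and each has weight at least $\theta w(Y)$.

**Step 3: A coherent set lies at small depth.** Suppose $b\ge D_K$, and fix an optimal $K$-cell partition with its heads. By (1), the head $x$ of a cell satisfies $\langle x,y\rangle\le D_K\le b$ for the $q$-type $y$ of each state in that cell. So no optimal cell meets all the children of an incoherent set.

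It follows that some child meets at most a $1-1/A$ fraction of the optimal cells that meet its parent. Every nonempty set meets at least one cell. Following such children from any $Y$ therefore reaches a coherent set within $h=\lfloor A\ln K\rfloor$ steps.

The algorithm explores all descendants of $Y$ to depth $h$. Each level consists of disjoint nonempty sets, so it has at most $N$ nodes. The search either finds a coherent $Y'\subseteq Y$ with $w(Y')\ge\theta^hw(Y)$, or it fails and thereby proves $b<D_K$.

**Step 4: Assembling the partition.** Start with $Y=\mathcal S$. Find a coherent subset, make it a cell, and remove it from $Y$. Repeat until $w(Y)\le\delta C$, and put the remaining states in one final cell. Try $b=0,\xi,2\xi,\dots$ and keep the first run that does not fail. Then $b\le D_K+\xi$.

Each run has at most $N$ rounds, so the total time is polynomial. The number of cells is at most $\theta^{-h}\ln(1/\delta)+2$. We have
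$$\theta^{-h}\le K^{A\ln(J/\delta)},\qquad\ln(J/\delta)\le\Lambda+O(A\ln(2H/\varepsilon)).$$
Since $K\ge2$, this gives the stated size bound.

**Step 5: The loss.** On each coherent cell, let the head for $q$ play the distribution $x$ from the definition of coherence. On the final cell it plays arbitrarily. The deficit is then at most $b+\xi\le D_K+2\xi$, except on the final cell and on the types that are not heavy. These exceptional states have total weight at most $\delta C+J\theta C=2\delta C$.

Deficits never exceed $H$. Using (1), and treating times $t\ge T$ separately, we obtain for every $q$
$$\mu^\top(W^q-V^{\pi_q,q})\le H(D_K+2\xi)+H^2(2\delta C+\gamma^T)\le HD_K+\frac\varepsilon2+\frac\varepsilon4+\frac\varepsilon4=HD_K+\varepsilon.$$
∎
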